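\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title[Strong convergence for sums of norms]{Strong convergence of forward-backward splitting for joint sparsity with nonseparable penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dexter, Tran and Webster proved that forward-backward splitting converges strongly when infinitely many jointly sparse vectors, all measured by one matrix, are reconstructed with the $\ell_{2,1}$ penalty. We prove strong convergence for every bounded measurement operator and every penalty $\sum_{j=1}^N\|W_jx\|_{L^{p_j}}$, where the $W_j$ are arbitrary bounded operators on a Hilbert space and $1<p_j<\infty$. We assume only the usual step size bound and the existence of a minimizer. Groups may therefore overlap, and the objective need not be coercive. For $p_j\le2$, convergence is linear from every starting point exactly when a certain operator has closed range, and is otherwise arbitrarily slow. Strong convergence can fail for a single $\ell_\infty$ norm. For measurements by one matrix, however, it holds for every sign-invariant closed convex penalty.
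\end{abstract}

\maketitle

\section{Introduction}

In joint sparse recovery, one reconstructs many signals at once from the knowledge that their significant entries occupy the same positions. Arrange the signals as the columns of a square-summable matrix $x\in\R^{N\times\mathbb N}$ with rows $x_1,\dots,x_N$. Given a sampling matrix $A\in\R^{m\times N}$ and data $u$, the standard convex model is
\begin{equation}\label{eq:l21}
\min_x\ \sum_{j=1}^N\|x_j\|_2+\frac12\|Ax-u\|^2 .
\end{equation}
The space of unknowns is infinite-dimensional, so general theory gives only weak convergence of forward-backward splitting. The main theorem of Dexter, Tran and Webster \cite{DTW} states that for \eqref{eq:l21} the convergence is strong.

Their proof uses the fact that the backward step rescales each row separately, and that the penalty measures every row in the norm in which convergence is sought. These features disappear if groups of rows overlap, if some rows are unpenalized, or if the penalty uses a weaker norm. This paper treats all of these cases through the problem
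\begin{equation}\label{eq:problem}
\min_{x\in\HH}\ \sum_{j=1}^N\|W_jx\|_{Y_j}+\frac12\|Ax-u\|^2,
\qquad Y_j=L^{p_j}(\mu_j),\quad 1<p_j<\infty .
\end{equation}
Here $\HH$ and $\mathcal K$ are real Hilbert spaces, $u\in\mathcal K$, and $A:\HH\to\mathcal K$ and $W_j:\HH\to Y_j$ are bounded linear operators. The measures $\mu_j$ are arbitrary, so $Y_j$ may be $\ell_p$ or any Hilbert space.

Our main result, Theorem \ref{thm:strong}, is that forward-backward splitting converges strongly for \emph{every solvable instance} of \eqref{eq:problem}. Nothing beyond boundedness is required of the operators. The theorem also bounds the error of the iterates in terms of the objective values. Taking $W_jx=x_j$ and $Y_j=\ell_2$, with $A$ a matrix, recovers the theorem of \cite{DTW}.

Three further results complement it. Theorem \ref{thm:linear} characterizes linear convergence when all $p_j\le2$. Theorem \ref{thm:fail} shows that the main theorem is false for $p=\infty$, already with one row. Theorem \ref{thm:matrix} shows that this failure requires measurements more general than those in \eqref{eq:l21}: for a matrix $A$, every sign-invariant closed convex penalty gives strong convergence.

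\subsection{A motivating example: Structured sparsity for parameterized PDEs}

In the application described in \cite{DTW}, the solution of a parameterized PDE is expanded in $N$ polynomials, with coefficients $x_j$ in a space such as $\mathcal V=H_0^1(\Omega)$. Thus $\HH=\mathcal V^N$, and \eqref{eq:l21} corresponds to the penalty $\sum_j\|x_j\|_{\mathcal V}$. Other prior information suggests penalties such as
\[
\sum_j\Big(\sum_{i\succeq j}\|x_i\|_{\mathcal V}^2\Big)^{1/2},
\qquad
\sum_{j,l}\|\nabla x_j\|_{L^2(\Omega_l)},
\qquad
\sum_{j\ne1}\|x_j\|_{L^2(\Omega)} .
\]
The first uses the partial order on polynomial degrees to favor downward closed supports. The second favors coefficients whose gradients vanish on most of a finite family of subdomains. The third leaves the mean unpenalized and measures the other coefficients in a weaker norm. All three have the form \eqref{eq:problem}. Whenever a minimizer exists, the iterates therefore converge in the energy norm, before any spatial discretization.

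\subsection{Related works}

For penalties that are separable in an orthonormal basis, strong convergence goes back to Daubechies, Defrise and De Mol \cite{DDD}; see also \cite{CP}. Linear convergence for the $\ell_1$ penalty was obtained in \cite{BL} under additional hypotheses, and in \cite{GRV} without them. Fornasier and Rauhut \cite{FR} treated mixed norms with finitely many channels. The closest work to ours is \cite{DTW}, which also gives a linear rate for \eqref{eq:l21} when a submatrix of $A^*A$ is positive definite. All these results concern disjoint groups.

In \eqref{eq:l21}, the rows of the iterates stay in the span of the $N+m$ rows of $x^0$ and $u$. A similar reduction is used for kernel learning in \cite{GRV2}. For that problem, a linear rate can thus also be deduced from the finite-dimensional error bounds of \cite{Tseng,ZZS}. No such reduction is available for \eqref{eq:problem} in general, as the arbitrarily slow convergence in Theorem \ref{thm:linear} illustrates.

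For general convex penalties, strong convergence fails by Hundal's example \cite{Hundal}; see \cite{BT} for recent examples. Our counterexample borrows Hundal's idea of steering an orbit along successive quarter circles. Here the steering must be done with the fixed penalty $\|\cdot\|_\infty$. On the positive side, Bruck \cite{Bruck} proved strong convergence of gradient flows of even convex functions, and our use of symmetry descends from his. The objective \eqref{eq:problem} can be far from even about its minimizers. For example, $|x|+\frac12(x-1)^2$ grows quadratically on one side of $0$ and linearly on the other. Our main tool, Lemma \ref{lem:key}, handles finitely many asymmetries of this kind.

\subsection{Organization}

Section \ref{sec:setting} recalls the algorithm and its basic inequalities. The convergence theorems and the counterexample are proved in Section \ref{sec:results}. Section \ref{sec:conclusion} contains closing remarks.

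\section{Forward-backward splitting algorithm for general penalties}\label{sec:setting}

Let $\phi_1:\HH\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Put $\phi_2(x)=\frac12\|Ax-u\|^2$ and $\phi=\phi_1+\phi_2$. Starting from $x^0\in\HH$, the algorithm computes
\begin{equation}\label{eq:FB}
x^{k+1}=Sx^k,\qquad Sx:=\prox_{\tau\phi_1}\big(x-\tau A^*(Ax-u)\big),
\end{equation}
where $\prox_{\tau\phi_1}=(I+\tau\partial\phi_1)^{-1}$ is evaluated exactly.

\begin{assumption}\label{ass}
The set $X^*$ of minimizers of $\phi$ is nonempty, $\tau>0$, and $\kappa:=2-\tau\|A\|^2>0$.
\end{assumption}

Under this assumption, $G:=I-\tau A^*A$ and $S$ are nonexpansive. The fixed points of $S$ are the minimizers of $\phi$, so $X^*\neq\emptyset$ is necessary for strong convergence. We write $\Phi=\phi-\min\phi$. The following estimates are standard.

\begin{lemma}
Let Assumption \ref{ass} hold, $x\in\HH$ and $x^+=Sx$. Then
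\begin{gather}
\|x^+-z\|^2\le\|x-z\|^2+2\tau\big(\Phi(z)-\Phi(x^+)\big)+(1-\kappa)\|x^+-x\|^2
\quad(z\in\HH),\label{eq:evi}\\
\kappa\|x^+-x\|^2\le2\tau\big(\Phi(x)-\Phi(x^+)\big),\label{eq:descent}\\
\|x^+-z\|^2+\tau\kappa\,\Phi(x^+)\le\|x-z\|^2\quad(z\in X^*).\label{eq:fejer}
\end{gather}
\end{lemma}

\begin{proof}
We have $(x-x^+)/\tau-\nabla\phi_2(x)\in\partial\phi_1(x^+)$. Combining the subgradient inequality with the expansion of $\phi_2$ at $x$ gives
\[
\phi(z)-\phi(x^+)\ge\tau^{-1}\ip{x-x^+}{z-x^+}-\tfrac12\|A\|^2\|x^+-x\|^2 .
\]
This is \eqref{eq:evi}, and the choice $z=x$ yields \eqref{eq:descent}.

For $z\in X^*$, let $D(w)=\phi_1(w)-\phi_1(z)+\ip{\nabla\phi_2(z)}{w-z}\ge0$, $y=x-z$ and $y^+=x^+-z$. Then $Gy-y^+\in\tau\partial D(x^+)$ and $D(z)=0$. Hence
\[
2\|y^+\|^2+2\tau D(x^+)\le2\ip y{Gy^+}\le\|y\|^2+\|y^+\|^2-\tau\kappa\|Ay^+\|^2 .
\]
Since $\Phi(x^+)=D(x^+)+\frac12\|Ay^+\|^2$ and $\kappa\le2$, \eqref{eq:fejer} follows.
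\end{proof}

In particular, $\{x^k\}$ is bounded, and $\{\Phi(x^k)\}_{k\ge1}$ is nonincreasing and summable.

\section{Convergence results}\label{sec:results}

Until Section \ref{sec:infty}, $\phi$ is the objective of \eqref{eq:problem} and Assumption \ref{ass} holds. Fix $x^*\in X^*$. By the sum and chain rules for continuous convex functions, there are $v_j\in Y_j^*$ such that
\[
\|v_j\|\le1,\qquad \ip{v_j}{W_jx^*}=\|W_jx^*\|,\qquad \sum_jW_j^*v_j=A^*(u-Ax^*).
\]
Expanding $\phi_2$ at $x^*$, we obtain
\begin{equation}\label{eq:gap}
\Phi(x)=\tfrac12\|A(x-x^*)\|^2+\sum_jD_j(x),\qquad D_j(x):=\|W_jx\|-\ip{v_j}{W_jx}\ge0 .
\end{equation}
We divide the terms as in \cite{HYZ,DTW}.

\begin{definition}
Let $L=\{j:\|v_j\|<1\}$ and $E=\{j:\|v_j\|=1\}$. For $j\in E$, let $e_j$ be the unique unit vector of $Y_j$ with $\ip{v_j}{e_j}=1$.
\end{definition}

For $j\in E$, we have $D_j(x)=0$ exactly when $W_jx$ is a nonnegative multiple of $e_j$. For $j\in L$,
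\begin{equation}\label{eq:L}
W_jx^*=0,\qquad (1-\|v_j\|)\|W_jx\|\le D_j(x)\le2\|W_jx\| .
\end{equation}
The proof of strong convergence has three steps.
\begin{enumerate}
\item For $j\in E$, compare $D_j$ with an even function that depends on one positive scale parameter (Lemma \ref{lem:norm}).
\item Prove a Cauchy criterion for sequences whose increments can be tested against even functions, subject to finitely many linear inequalities (Lemma \ref{lem:key}).
\item Choose the scales by averaging over future iterates, and apply the criterion to $\{x^{2^n}\}$ (Theorem \ref{thm:strong}).
\end{enumerate}
The letter $C$ denotes constants that may change from line to line but do not depend on the running indices.

\subsection{Symmetrization and a Cauchy criterion}

Call a real function $\Psi$ on a Banach space \emph{doubling}, with constant $C_0$, if it is continuous, convex and even, $\Psi(0)=0$, and $\Psi(2h)\le C_0\Psi(h)$ for all $h$. Such a function is nonnegative and satisfies
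\begin{equation}\label{eq:quasi}
\Psi(h\pm h')\le\tfrac12C_0\big(\Psi(h)+\Psi(h')\big).
\end{equation}
Its perspective $F(h,t)=t\Psi(h/t)$, defined for $t>0$, is continuous, jointly convex, and nonincreasing in $t$.

\begin{lemma}\label{lem:norm}
Let $Y=L^p(\mu)$ with $1<p<\infty$, and let $e\in Y$ and $v\in Y^*$ be unit vectors with $\ip ve=1$. There is a doubling function $\Psi$ on $Y$ whose perspective satisfies, for all $\xi\in Y$ and $t>0$,
\begin{align}
F(\xi-te,t)&\ge\|\xi\|-\ip v\xi,\label{eq:F1}\\
F(\xi-te,t)&\le C\,(t-\ip v\xi)\qquad\text{if }t\ge\|\xi\|.\label{eq:F2}
\end{align}
If $p\le2$, then also
\begin{equation}\label{eq:F3}
\big\|\xi-\|\xi\|e\big\|^2\le C\|\xi\|\,\big(\|\xi\|-\ip v\xi\big).
\end{equation}
\end{lemma}

\begin{proof}
For real $a$ and $b\ne0$, the quantities
\[
\beta(a,b)=\tfrac1p|a+b|^p-\tfrac1p|a|^p-|a|^{p-1}\operatorname{sgn}(a)\,b
\quad\text{and}\quad(|a|+|b|)^{p-2}b^2
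\]
are comparable, with constants depending only on $p$. Indeed, their ratio is $1/p$ for $a=0$. Otherwise we may scale to $a=1$. The ratio is then positive and continuous in $b\neq 0$, with limits $(p-1)/2$ at $0$ and $1/p$ at $\pm\infty$.

Since $v=|e|^{p-1}\operatorname{sgn}e$, it follows that the continuous convex function
\[
B(h):=\tfrac1p\|e+h\|^p-\tfrac1p-\ip vh=\int\beta(e,h)\,d\mu
\]
satisfies $B(-h)\le CB(h)$ and $B(2h)\le CB(h)$. Thus $\Psi(h)=B(h)+B(-h)$ is doubling, and $B\le\Psi\le CB$. Now
\[
tB(\xi/t-e)=\frac{\|\xi\|^p}{p\,t^{p-1}}+\frac{p-1}p\,t-\ip v\xi .
\]
The sum of the first two terms is at least $\|\xi\|$ by Young's inequality, and is at most $t$ if $t\ge\|\xi\|$. This proves \eqref{eq:F1} and \eqref{eq:F2}.

For \eqref{eq:F3}, we may assume $t:=\|\xi\|>0$. Put $h=\xi/t-e$, so that $\|h\|\le2$. For $p\le2$, H\"older's inequality gives
\[
\|h\|^2\le\big\||e|+|h|\big\|^{2-p}\int_{h\ne0}(|e|+|h|)^{p-2}h^2\,d\mu\le CB(h).
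\]
Multiplying by $t^2$ proves \eqref{eq:F3}.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\mathcal G$ be a Hilbert space, let $\{g_j\}_{j\in E}\subset\mathcal G$ be a finite family, and put $K=\{z:\ip{g_j}z\ge0\ \forall j\in E\}$. For $n\ge0$, let $X_n\in\mathcal G$ and $w_n\in K$, and let $\Theta_n$ be doubling on $\mathcal G$ with constant $C_0$. Write $\Delta_n=X_n-X_{n-1}$. Suppose that there are numbers $\epsilon_n$ such that, for all $n\ge1$,
\begin{enumerate}
\item[(a)] $\Theta_n\ge\frac32\Theta_{n-1}$;
\item[(b)] $\|\Delta_n\|^2+\|w_n-X_n\|^2+\Theta_{n-1}(w_n-w_{n-1})\le\epsilon_n$;
\item[(c)] $-\ip{\Delta_n}h\le C_0\Theta_n(h)+\epsilon_n$ whenever $w_n+h\in K$.
\end{enumerate}
Then $\|X_m-X_l\|^2\le C\sum_{n=l}^m\epsilon_n$ for $1\le l<m$, where $C$ depends only on $C_0$ and $|E|$.
\end{lemma}

\begin{proof}
Fix $a\in\mathcal G$. We will bound $-\ip a{\Delta_n}$ by a telescoping term plus summable errors. All constants depend only on $C_0$ and $|E|$.

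\emph{Step 1: regularizations of $a$.} For $J\subseteq E$, let $h_{n,J}$ be the minimizer, and $m_{n,J}$ the minimum value, of
\[
\tfrac12\|h-a\|^2+\Theta_n(h)\quad\text{subject to}\quad\ip{g_j}h\ge0\quad(j\in J).
\]
Since $0$ is feasible, $0\le m_{n,J}\le\frac12\|a\|^2$ and $\|h_{n,J}-a\|\le\|a\|$. Strong convexity of the problem with index $n-1$, together with (a), gives
\[
\tfrac12\|h_{n,J}-h_{n-1,J}\|^2+\tfrac13\Theta_n(h_{n,J})\le m_{n,J}-m_{n-1,J}.
\]
Hence the numbers $b_n:=\sum_J\big(\|h_{n,J}-h_{n-1,J}\|^2+\Theta_n(h_{n,J})\big)$ satisfy
\begin{equation}\label{eq:b}
\sum_{n\ge1}b_n\le C\|a\|^2 .
\end{equation}
By optimality and Farkas' lemma, there is $\xi_{n,J}\in\partial\Theta_n(h_{n,J})$ such that
\begin{equation}\label{eq:KKT}
h_{n,J}-a+\xi_{n,J}\in\Big\{\sum_{j\in J}\lambda_jg_j:\lambda_j\ge0\Big\}.
\end{equation}

\emph{Step 2: interpolation.} Fix $n\ge1$. For $\theta\in[0,1]^E$, define
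\[
\pi_J(\theta)=\prod_{j\in J}\theta_j\prod_{j\in E\setminus J}(1-\theta_j),\qquad
\Gamma_j(\theta)=\Big\langle g_j,\ w_n+\sum_J\pi_J(\theta)h_{n,J}\Big\rangle .
\]
The weights $\pi_J$ are nonnegative and sum to one. If $\theta_j=1$, only sets containing $j$ have positive weight, so $\Gamma_j(\theta)\ge0$.

By Brouwer's theorem, there is a $\theta$ equal to the projection of $\theta-\Gamma(\theta)$ onto $[0,1]^E$. At this point, $\Gamma_j\ge0$ if $\theta_j<1$, and $\Gamma_j\le0$ if $\theta_j>0$. Consequently $\Gamma_j\ge0$ and $\theta_j\Gamma_j=0$ for every $j$. Using the weights at this $\theta$ in all three sums, set
\[
h_n=\sum_J\pi_Jh_{n,J},\qquad\bar h_n=\sum_J\pi_Jh_{n-1,J},\qquad\bar\xi_n=\sum_J\pi_J\xi_{n-1,J},
\]
and let $z_n=w_n+h_n$. Then $z_n\in K$, and by convexity
\begin{equation}\label{eq:hn}
\Theta_n(h_n)\le b_n,\qquad\|h_n-\bar h_n\|^2\le b_n,\qquad\|h_n-a\|\le\|a\| .
\end{equation}
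If $\pi_J>0$ and $j\in J$, then $\theta_j>0$, and so $\ip{g_j}{z_n}=0$. Therefore \eqref{eq:KKT}, with index $n-1$, implies
\begin{equation}\label{eq:VI}
\ip{\bar h_n-a+\bar\xi_n}{z-z_n}\ge0\qquad(z\in K).
\end{equation}

\emph{Step 3: telescoping.} Let $n\ge2$ and $r_n=b_{n-1}+b_n+\epsilon_n$. Take $z=z_{n-1}$ in \eqref{eq:VI} and apply the subgradient inequality to each $\xi_{n-1,J}$. This gives
\begin{equation}\label{eq:tel1}
\ip{\bar h_n-a}{z_n-z_{n-1}}
\le\max_J\Theta_{n-1}\big(h_{n-1,J}+h_{n-1}-h_n+w_{n-1}-w_n\big)\le Cr_n,
\end{equation}
where the last bound uses \eqref{eq:quasi}, \eqref{eq:hn}, (a) and (b).

Put $y_n=z_n-X_n=h_n+w_n-X_n$. Then $z_n-z_{n-1}=\Delta_n+y_n-y_{n-1}$ and $\|y_n-\bar h_n\|^2\le2r_n$. Expanding squares,
\begin{equation}\label{eq:tel2}
2\ip{\bar h_n-a}{y_n-y_{n-1}}
=\|y_n-a\|^2-\|y_{n-1}-a\|^2-\|y_n-\bar h_n\|^2+\|y_{n-1}-\bar h_n\|^2 .
\end{equation}
Since $z_n\in K$, hypothesis (c) applies to $h_n$, and so
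\begin{equation}\label{eq:tel3}
-\ip{\bar h_n}{\Delta_n}\le-\ip{h_n}{\Delta_n}+\|h_n-\bar h_n\|\,\|\Delta_n\|\le Cr_n .
\end{equation}
Combining \eqref{eq:tel1}--\eqref{eq:tel3}, we get
\[
-\ip a{\Delta_n}\le\tfrac12\|y_{n-1}-a\|^2-\tfrac12\|y_n-a\|^2+Cr_n .
\]
Sum over $l<n\le m$, and use \eqref{eq:b} and $\|y_l-a\|\le\|a\|+\sqrt{\epsilon_l}$. The result is
\[
\ip a{X_l-X_m}\le C_1\Big(\|a\|^2+\sum_{n=l}^m\epsilon_n\Big),
\]
with $C_1$ independent of $a$. Choosing $a=(X_l-X_m)/(2C_1)$ finishes the proof.
\end{proof}

\subsection{Strong convergence}

The natural scale in Lemma \ref{lem:norm} is $t=\|W_jx^k\|$. This quantity may increase abruptly, which would violate hypothesis (a). A geometric average of its future values can only increase slowly, so we use that average instead.

\begin{theorem}\label{thm:strong}
Consider \eqref{eq:problem} under Assumption \ref{ass}. For every $x^0\in\HH$, the iterates \eqref{eq:FB} converge strongly to some $x^\infty\in X^*$. Moreover, there is a constant $C$, depending on the problem, $\tau$ and $x^0$, such that
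\begin{equation}\label{eq:tail}
\|x^k-x^\infty\|^2\le C\sum_{i>k/8}\big(\phi(x^i)-\min\phi\big)\qquad(k\ge4).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1]$; no constant below depends on $\delta$. Put
\[
X_n=x^{2^n},\qquad\Delta_n=X_n-X_{n-1},\qquad\rho_n=\Phi(X_n)+\delta4^{-n}.
\]
The sequence $\rho_n$ is nonincreasing, and $\sum_n2^n\rho_n<\infty$ by Cauchy condensation. By \eqref{eq:descent}, the squared lengths of the $2^{n-1}$ steps from $X_{n-1}$ to $X_n$ sum to at most $C\rho_{n-1}$. Hence
\begin{equation}\label{eq:Delta}
\|\Delta_n\|^2\le C2^n\rho_{n-1}.
\end{equation}
Summing \eqref{eq:evi} over the same steps gives, for all $x\in\HH$,
\begin{equation}\label{eq:block}
\begin{aligned}
2\ip{\Delta_n}{X_n-x}&=\|X_n-x\|^2-\|X_{n-1}-x\|^2+\|\Delta_n\|^2\\
&\le\tau2^n\Phi(x)+C2^n\rho_{n-1}.
\end{aligned}
\end{equation}

\emph{The objects in Lemma \ref{lem:key}.} Let $\mathcal G=\HH\oplus\R^E$, and identify $\HH$ with $\HH\oplus\{0\}$. For $z=(x,s)$ and $j\in E$, define bounded linear maps
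\[
t_j(z)=\ip{v_j}{W_jx}+s_j,\qquad Q_jz=W_jx-t_j(z)e_j .
\]
Then $Q_jx^*=0$. Let $K=\{z:t_j(z)\ge0\ \forall j\in E\}$.

Let $\Psi_j$ and $F_j$ be given by Lemma \ref{lem:norm} for the pair $(e_j,v_j)$. For $q\in(\frac12,1)$, convexity gives $\Psi_j(h/q)\le(2-1/q)\Psi_j(h)+(1/q-1)\Psi_j(2h)$. We can therefore fix $q$ so close to $1$ that
\begin{equation}\label{eq:q}
\Psi_j(h/q)\le\tfrac43\Psi_j(h)\qquad(h\in Y_j,\ j\in E).
\end{equation}
Define
\[
\widehat X_n=\Big(X_n,\big(D_j(X_n)+\delta4^{-n}\big)_{j\in E}\Big),\qquad
w_n=(1-q)\sum_{i\ge0}q^i\widehat X_{n+i},\qquad t_{n,j}=t_j(w_n).
\]
The series converges because $\{\widehat X_n\}$ is bounded. Since $t_j(\widehat X_n)=\|W_jX_n\|+\delta4^{-n}$, we have $w_n\in K$ and $t_{n,j}\ge q\,t_{n+1,j}>0$. Finally, for $z=(x,s)$ set
\[
\Theta_n(z)=2^n\Big(\|Ax\|^2+\sum_{j\in L}\|W_jx\|+\sum_{j\in E}F_j(Q_jz,t_{n,j})\Big).
\]
These functions are doubling with a common constant.

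\emph{Hypothesis (a).} Monotonicity in $t$ and \eqref{eq:q} give
\[
F_j(h,t_{n-1,j})\le F_j(h,q\,t_{n,j})\le\tfrac43F_j(h,t_{n,j}).
\]
Taking the factor $2^n$ into account, we get $\Theta_n\ge\frac32\Theta_{n-1}$.

\emph{Hypothesis (b).} By \eqref{eq:F2},
\[
F_j\big(Q_j\widehat X_i,t_j(\widehat X_i)\big)\le C\big(D_j(X_i)+\delta4^{-i}\big)\le C\rho_n\qquad(i\ge n).
\]
Joint convexity of $F_j$ then yields $F_j(Q_jw_n,t_{n,j})\le C\rho_n$. The other terms of $\Theta_n(w_n-x^*)$ are bounded using convexity, \eqref{eq:gap} and \eqref{eq:L}. Thus
\begin{equation}\label{eq:w}
\Theta_n(w_n-x^*)\le C2^n\rho_n .
\end{equation}
By \eqref{eq:quasi} and (a), it follows that $\Theta_{n-1}(w_n-w_{n-1})\le C2^n\rho_{n-1}$.

The $\HH$-component of $w_n-X_n$ is $\sum_{i\ge1}q^i\Delta_{n+i}$. Its $\R^E$-component has squared norm at most $N\rho_n^2\le C\rho_n$. By \eqref{eq:Delta} and the Cauchy--Schwarz inequality, (b) holds with
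\begin{equation}\label{eq:eps}
\epsilon_n=C\sum_{i\ge0}q^i\,2^{n+i}\rho_{n+i-1}.
\end{equation}

\emph{Hypothesis (c).} Suppose $w_n+h\in K$, and put $z=(x,s)=w_n+h/2$. Then $t_j(z)\ge t_{n,j}/2>0$. By \eqref{eq:F1}, monotonicity in $t$ and doubling,
\[
D_j(x)\le F_j(Q_jz,t_j(z))\le F_j(Q_jz,t_{n,j}/2)\le CF_j(Q_jz,t_{n,j})\qquad(j\in E).
\]
Together with \eqref{eq:gap}, \eqref{eq:L} and \eqref{eq:w}, this gives
\[
2^n\Phi(x)\le C\Theta_n(z-x^*)\le C\Theta_n(h)+C2^n\rho_n .
\]
Because $\Delta_n\in\HH$, we have $2\ip{\Delta_n}{X_n-x}=2\ip{\Delta_n}{X_n-w_n}-\ip{\Delta_n}h$. Hence \eqref{eq:block} implies
\[
-\ip{\Delta_n}h\le C\Theta_n(h)+C2^n\rho_{n-1}+\|\Delta_n\|^2+\|w_n-X_n\|^2 .
\]
This is (c), after enlarging $C_0$ and the constant in \eqref{eq:eps}.

\emph{Conclusion.} We have $\sum_{n\ge l}\epsilon_n\le C\sum_{n\ge l-1}2^n\rho_n$. Apply Lemma \ref{lem:key} and let $\delta\to0$. For $2\le l<m$, we obtain
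\[
\|X_m-X_l\|^2\le C\sum_{n\ge l-1}2^n\Phi(X_n)\le2C\sum_{i>2^{l-2}}\Phi(x^i).
\]
So $X_n$ converges strongly to some $x^\infty$, and $\Phi(x^\infty)=0$ by continuity. If $2^l\le k<2^{l+1}$, then $\|x^k-x^\infty\|\le\|X_l-x^\infty\|$ by \eqref{eq:fejer}, and $2^{l-2}>k/8$. This proves \eqref{eq:tail} and the convergence of the whole sequence.
\end{proof}

\subsection{Linear convergence}

Define $T:\HH\to\mathcal Y:=\mathcal K\times Y_1\times\dots\times Y_N$ by $Tx=(Ax,W_1x,\dots,W_Nx)$. For \eqref{eq:l21}, and for overlapping Euclidean groups that cover all rows, $T$ is bounded below. Part (i) below then applies to every $A$, without the positive definiteness hypothesis of \cite{DTW}. Its proof follows the familiar route through quadratic growth and Hoffman's bound; compare \cite{Tseng,ZZS,GRV}.

\begin{theorem}\label{thm:linear}
Consider \eqref{eq:problem} under Assumption \ref{ass}.
\begin{enumerate}
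\item[(i)] Suppose that $T$ has closed range and all $p_j\le2$. For every $x^0$ there is $\lambda<1$ such that $\|x^{k+1}-x^\infty\|\le\lambda\|x^k-x^\infty\|$ for all $k\ge0$.
\item[(ii)] Suppose that the range of $T$ is not closed. For every positive sequence $\delta_k\to0$ there is $x^0$ such that $\dist(x^k,X^*)\ge\delta_k$ for infinitely many $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $t\in\R^E$, let $U(t)\in\mathcal Y$ have first component $Ax^*$, components $t_je_j$ for $j\in E$, and components $0$ for $j\in L$. By \eqref{eq:gap}, $x\in X^*$ if and only if $Tx=U(t)$ for some $t\ge0$.

(i) Let $x$ be an iterate and put $t_j=\|W_jx\|$. Since the orbit is bounded, \eqref{eq:gap}, \eqref{eq:L} and \eqref{eq:F3} give $\|Tx-U(t)\|\le C\sqrt{\Phi(x)}$.

Let $\Pi$ be the quotient map of $\mathcal Y$ by the range of $T$. The conditions $t'\ge0$, $\Pi U(t')=0$ form a solvable finite-dimensional linear system. By Hoffman's theorem \cite{Hoffman}, the distance to the solution set of such a system is at most a constant times the residual. So some solution $t'$ satisfies
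\[
|t-t'|\le C\|\Pi U(t)\|\le C\sqrt{\Phi(x)}.
\]
The open mapping theorem now provides $x'$ with $Tx'=U(t')$ and $\|x-x'\|\le C\sqrt{\Phi(x)}$. Since $x'\in X^*$, \eqref{eq:fejer} gives $\|x^\infty-x'\|\le\|x-x'\|$. Hence $\|x-x^\infty\|^2\le C\Phi(x)$ along the orbit. Inserting this in \eqref{eq:fejer} with $z=x^\infty$ yields
\[
(1+\tau\kappa/C)\,\|x^{k+1}-x^\infty\|^2\le\|x^k-x^\infty\|^2 .
\]

(ii) Every subgradient $\zeta$ of the seminorm $\phi_1$ satisfies $|\ip\zeta f|\le\phi_1(f)$. Thus there is $C_2$ such that all orbits with $\|x^0-x^*\|\le2$ satisfy
\[
|\ip{x^{k+1}-x^k}f|\le\tau\big(\|Ax^k-u\|\,\|Af\|+\phi_1(f)\big)\le C_2\|Tf\|\qquad(f\in\HH).
\]
The closed subspace $\mathcal N=T^{-1}(\operatorname{span}U(\R^E))$ contains $X^*$, and $T\mathcal N$ is finite-dimensional. Therefore $T$ is not bounded below on any closed subspace of finite codimension in $\mathcal N^\perp$, since otherwise its range would be closed.

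Choose $k_1<k_2<\cdots$ with $\delta_{k_i}\le2^{-i}$. Then choose orthonormal $f_i\in\mathcal N^\perp$ with $C_2k_i\|Tf_i\|\le2^{-i}$. For $x^0=x^*+\sum_{i\ge1}2^{1-i}f_i$, we get
\[
\dist(x^{k_i},X^*)\ge\ip{x^{k_i}}{f_i}\ge2^{1-i}-2^{-i}\ge\delta_{k_i}.\qedhere
\]
\end{proof}

\subsection{The endpoint $p=\infty$ and sign-invariant penalties}\label{sec:infty}

The penalty $\sum_j\|x_j\|_\infty$ is also used for joint sparsity \cite{FR}. We show that Theorem \ref{thm:strong} does not extend to it, even when $N=1$.

\begin{theorem}\label{thm:fail}
Let $\HH=\ell_2$ and $\phi_1=\|\cdot\|_\infty$. There are a bounded operator $A$ and data $u$, with $0\in X^*$, such that for every $\tau\in(0,2/\|A\|^2)$ some orbit of \eqref{eq:FB} does not converge strongly.
\end{theorem}

\begin{proof}
\emph{Step 1: a polygonal path.} Let $f_2,f_3,\dots$ be an orthonormal sequence in $\ell_2$, to be specified in Step 2. For $i\ge2$, let \emph{arc $i$} consist of the vectors
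\[
\cos\vartheta\,f_i+\sin\vartheta\,f_{i+1},\qquad\vartheta=\frac{\pi l}{2i^2},\quad l=1,\dots,i^2 .
\]
List all these vectors in order as $o_1,o_2,\dots$. The first index $n_i$ on arc $i$ satisfies $n_i\sim i^3/3$. Put $P_0=f_2$, $P_n=\ip{P_{n-1}}{o_n}o_n$ and $d_n=P_{n-1}-P_n$. Then $\|d_n\|\le1$, and
\[
\|P_n\|\downarrow\rho:=\prod_{i\ge2}\Big(\cos\frac\pi{2i^2}\Big)^{i^2}>0 .
\]
If $o_m$ lies on arc $i$ at angle $\vartheta$, then $d_m$ is a positive multiple of $\sin\vartheta\,f_i-\cos\vartheta\,f_{i+1}$. Hence $\ip{d_m}{o_n}\le0$ for $n\ge m$.

Write $y_i=\ip y{f_i}$. If $n$ lies on arc $i\ge3$ and $y\in[P_{n-1},P_n]$, then $y=y_if_i+y_{i+1}f_{i+1}$ with $y_i,y_{i+1}\ge0$ and $\rho\le\|y\|\le1$. Moreover,
\begin{equation}\label{eq:signs}
\ip{d_n}y\ge0,\qquad\ip{d_m}y\le0\ \ (m<n),\qquad\ip{d_m}y=0\ \ (m<n_{i-1}).
\end{equation}

\emph{Step 2: the operator.} Define
\[
M_n=2^{n^2},\quad\nu_n=\gamma M_n^{-1},\quad\eta_n=2^nM_n^{-2},\quad
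c_n=\nu_n\eta_n,\quad R_i=\lceil M_{n_i}^{7/4}\rceil,
\]
where $\gamma$ is chosen so that $\sum_{n\ge1}\nu_n=1$. Direct computation gives
\begin{equation}\label{eq:scales1}
\begin{gathered}
c_n=\gamma2^nM_n^{-3},\qquad\eta_n^2M_{n-1}=2M_n^{-3},\\
\eta_{n+1}\le4^{-n}\eta_n,\qquad\sum_{m\ge n}\nu_m\le(1+4^{-n})\nu_n .
\end{gathered}
\end{equation}
Since $n_{i+1}/n_i\to1$, for $n$ on arc $i$ we also have, as $n\to\infty$,
\begin{equation}\label{eq:scales2}
R_i,\,R_{i+1}=M_n^{7/4+o(1)},\qquad M_{n_{i-1}}=M_n^{1+o(1)},\qquad\eta_{n_{i-1}}=M_n^{-2+o(1)} .
\end{equation}

Let the $f_i$ have disjoint supports, each consisting of $R_i^2$ entries equal to $1/R_i$. Partition $\mathbb N$ into consecutive intervals $I_n$ of length $M_n$, and let $v_r=\nu_n/M_n$ for $r\in I_n$. Then $\sum_rv_r=1$. Also $\sum_{r>R}v_r\le4\gamma/R$, because $R\in I_n$ implies $R\le2M_n$. Define operators on $\ell_2$ by
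\[
s(y)=\sum_{i\ge2}\frac{y_i}{R_i}\mathbf 1_{[1,R_i]},\qquad
s'(y)=s(y)+\sum_{m\ge1}\eta_m\ip{d_m}y\mathbf 1_{I_m}.
\]
They are bounded, since $\sum R_i^{-1/2}$ and $\sum\eta_m^2M_m$ are finite.

Split the coordinates of $\HH$ into three infinite sets, write $x=(y,\xi,\xi')$, and identify $y$ with $(y,0,0)$. Put
\[
Ax=\big(\xi-s(y),\ \xi'-s'(y),\ \ip v\xi\big),\qquad u=(0,0,1).
\]
Then
\begin{equation}\label{eq:gap2}
\phi(x)-\phi(0)=\tfrac12\|Ax\|^2+\sum_rv_r\big(\|x\|_\infty-\xi_r\big)\ge0 .
\end{equation}
So $0\in X^*$, and \eqref{eq:gap2} equals $\Phi(x)$. From now on $n$ is large and lies on arc $i$, and constants depend only on $\tau$.

\emph{Step 3: a lower bound.} Let $\zeta=v\mathbf 1_{I_n}$. The sum in \eqref{eq:gap2} is at least $\ip\zeta{\xi'-\xi}$. Also $\ip\zeta{s'(y)-s(y)}=c_n\ip{d_n}y$ and $\|\zeta\|^2=\gamma^2M_n^{-3}$. Completing the squares in $\xi-s(y)$ and $\xi'-s'(y)$, we find
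\begin{equation}\label{eq:lower}
\Phi(x)\ge c_n\ip{d_n}x-\gamma^2M_n^{-3}\qquad(x\in\HH).
\end{equation}

\emph{Step 4: points where this bound is nearly attained.} For $y\in[P_{n-1},P_n]$, put
\[
\alpha=\frac{y_i}{R_i}+\frac{y_{i+1}}{R_{i+1}},\qquad\sigma=\eta_n\ip{d_n}y+\eta_{n+1},
\]
and define the affine map
\[
Z(y)=\big(y,\ s(y)+\sigma\mathbf 1_{I_1\cup\dots\cup I_{n-1}},\ s'(y)\big).
\]
We have $\rho/R_{i+1}\le\alpha\le2/R_i$ and $0\le\sigma\le2\eta_n$. The entries of $y$ and $s(y)$ lie in $[0,\alpha]$. By \eqref{eq:signs}, those of $s'(y)$ lie in $[-\eta_{n_{i-1}},\alpha+\sigma]$, and $\eta_{n_{i-1}}\le\alpha$ by \eqref{eq:scales2}. Hence $\|Z(y)\|_\infty\le\alpha+\sigma$. The sum in \eqref{eq:gap2} at $x=Z(y)$ is therefore at most
\[
\sum_rv_r\big(\alpha-s(y)_r\big)+\sigma\sum_{m\ge n}\nu_m
\le CR_i^{-2}+c_n\ip{d_n}y+C4^{-n}c_n .
\]
Furthermore, $\|AZ(y)\|^2\le2M_{n-1}\sigma^2+(\alpha+\sigma)^2$. By \eqref{eq:scales1} and \eqref{eq:scales2}, these bounds give
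\begin{equation}\label{eq:upper}
\Phi(Z(y))\le c_n\ip{d_n}{Z(y)}+CM_n^{-3}.
\end{equation}
Similarly,
\begin{equation}\label{eq:close}
\|Z(y)-y\|\le4R_i^{-1/2}+\sigma\sqrt{2M_{n-1}}+\Big(\sum_{m\ge n_{i-1}}\eta_m^2M_m\Big)^{1/2}\le2^{-n}.
\end{equation}

\emph{Step 5: the orbit follows the path.} Let $k_n=\lceil1/(\tau c_n)\rceil$. For $0\le k\le k_n$, put $z^k=Z(P_{n-1}-\frac k{k_n}d_n)$ and $x^k=S^kz^0$. All these points have norm at most $2$, by \eqref{eq:close} and \eqref{eq:fejer}. Since $Z$ is affine, \eqref{eq:close} also gives
\[
\|z^k-z^{k+1}-\tau c_nd_n\|\le C(2^{-n}c_n+c_n^2)\le CM_n^{-3}.
\]
Expand the square, and then apply \eqref{eq:evi} with $z=z^k$, together with \eqref{eq:lower} and \eqref{eq:upper}:
\begin{align*}
\|x^{k+1}-z^{k+1}\|^2
&\le\|x^{k+1}-z^k\|^2+2\tau c_n\ip{d_n}{x^{k+1}-z^k}+CM_n^{-3}\\
&\le\|x^k-z^k\|^2+\|x^{k+1}-x^k\|^2+CM_n^{-3}.
\end{align*}
Summing over $k$ and using \eqref{eq:descent}, we obtain
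\[
\|x^{k_n}-z^{k_n}\|^2\le C\Phi(z^0)+Ck_nM_n^{-3}\le C2^{-n}.
\]
By \eqref{eq:close} and nonexpansiveness, $\|S^{k_n}P_{n-1}-P_n\|\le C2^{-n/2}$.

These errors are summable and $S$ is nonexpansive. So for large $m$, the orbit starting at $P_m$ passes within $\rho/2$ of every $P_n$ with $n\ge m$. The points $P_n$ at the ends of the arcs are pairwise orthogonal and have norm at least $\rho$. The orbit thus contains infinitely many points at mutual distance at least $(\sqrt2-1)\rho$, and cannot converge strongly.
\end{proof}

For the measurement model of \eqref{eq:l21}, this behavior is impossible. The proof uses a finite-length property of matrix products, known for relaxed projections from G\"unt\"urk and Thao \cite{GT}. We include their type of induction because we need a uniform constant.

\begin{lemma}\label{lem:length}
Let $\mathcal M$ be a finite set of symmetric $N\times N$ matrices with spectra in $(-1,1]$. There is $C$ such that every sequence $z_{i+1}=M_iz_i$ with $M_i\in\mathcal M$ satisfies, for all $k$,
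\[
\sum_{i<k}\|z_{i+1}-z_i\|\le C\|z_0\|,\qquad\|z_k-z_0\|^2\le C\big(\|z_0\|^2-\|z_k\|^2\big).
\]
\end{lemma}

\begin{proof}
We use induction on $|\mathcal M|$, the empty case being trivial. Both bounds hold for a single step, by diagonalization. Subtracting a common fixed vector, we may assume that the sequence is orthogonal to the common fixed space of $\mathcal M$. Then $\|z_0\|\le C\max_M\|z_0-Mz_0\|$.

If some matrix is not used in the first $k$ steps, the induction hypothesis applies. Otherwise let $l\le k$ be minimal with $\{M_0,\dots,M_{l-1}\}=\mathcal M$, and put $\mathcal E=\|z_0\|^2-\|z_l\|^2$. By the induction hypothesis and the one-step bounds, the path up to $z_l$ has length at most $C\|z_0\|$, and $\|z_i-z_0\|^2\le C\mathcal E$ for $i\le l$. Since
\[
\|z_0-M_iz_0\|\le\|z_0-z_{i+1}\|+\|z_i-z_0\|,
\]
we get $\|z_0\|^2\le C\mathcal E$. This proves the second bound, because $\|z_k-z_0\|\le2\|z_0\|$. It also gives $\|z_l\|^2\le(1-1/C)\|z_0\|^2$. Restarting at $z_l$ and summing a geometric series proves the first bound.
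\end{proof}

\begin{theorem}\label{thm:matrix}
Let $\HH$ be the space of square-summable matrices in $\R^{N\times\mathbb N}$, let $A\in\R^{m\times N}$ act on each column, and let $u$ be square-summable. Let $\phi_1$ be proper, convex, lower semicontinuous, and invariant under changing the sign of any one entry. Under Assumption \ref{ass}, every orbit of \eqref{eq:FB} converges strongly to a minimizer.
\end{theorem}

\begin{proof}
Let $x=\prox_{\tau\phi_1}y$, and let $\tilde x$ be $x$ with the sign of entry $\iota$ reversed. The subgradient inequality $\ip{y-x}{\tilde x-x}\le0$ reads $(y_\iota-x_\iota)x_\iota\ge0$. So $x_\iota$ lies between $0$ and $y_\iota$. The $r$-th column $c^k$ of $x^k$ therefore satisfies
\[
c^{k+1}=\Lambda_k\big(Gc^k+(I-G)b\big),\qquad b=A^\dagger u^{(r)} .
\]
Here $u^{(r)}$ is the $r$-th column of $u$, $A^\dagger$ is the pseudoinverse, and $\Lambda_k$ is diagonal with entries in $[0,1]$.

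We claim that $\|c^k\|\le\|c^0\|+C\|b\|$ for every choice of such matrices, with $C$ depending only on $G$. Since $c^k$ is affine in each $\Lambda_i$ separately, it suffices to consider entries in $\{0,1\}$. Given a unit vector $z_k$, define $z_i=G\Lambda_iz_{i+1}$ for $i<k$. Then
\[
\ip{c^k}{z_k}=\ip{c^0}{z_0}+\sum_{i<k}\ip b{\Lambda_iz_{i+1}-G\Lambda_iz_{i+1}} .
\]
The claim follows from Lemma \ref{lem:length}, applied to the family consisting of $G$ and the $2^N$ coordinate projections.

The bound $\|c^0\|+C\|b\|$ is independent of $k$ and square-summable in $r$, so $\{x^k\}$ is relatively compact. Any cluster point lies in $X^*$, because $\Phi(x^k)\to0$ and $\Phi$ is lower semicontinuous. By \eqref{eq:fejer}, the whole sequence converges to it.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Strong convergence of forward-backward splitting holds for least squares penalized by any finite sum of $L^p$ norms of bounded operators, with $1<p<\infty$, as soon as a minimizer exists. It does not depend on separability, on coercivity, or on a formula for the backward step. The proof uses the $L^p$ structure only through Lemma \ref{lem:norm} and the uniqueness of the vectors $e_j$. Theorem \ref{thm:fail} shows that some restriction on the norms is necessary. We do not know how to characterize the norms for which Theorem \ref{thm:strong} holds, or whether the sum in \eqref{eq:problem} can be replaced by a maximum.

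\end{document}
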